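# Locally Minimax Cumulative Regret of a Piyavskii–Shubert-Type Algorithm in Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The known finite-time, instance-dependent regret bounds for Lipschitz bandits match lower bounds at best up to logarithmic factors. We close this gap to a constant factor. For a Lipschitz function $f$ on a compact metric space, a noise level $\sigma\ge0$, and a horizon $T$, we define an explicit packing functional $\Phi_T(f)$. We propose Rank-UCB, which maximizes an upper envelope in the manner of the Piyavskii–Shubert algorithm and does not use $T$. Its expected regret is at most a universal constant times $\Phi_T(f)$. Conversely, a policy that is told $f$ and $T$, and has only to guard against one added peak, has worst-case regret at least a constant times $\Phi_T(f)$. This constant is universal if the peak may be steeper than the Lipschitz bound by a fixed factor, and on doubling spaces any slack in the Lipschitz constant suffices. As consequences, we obtain an integral formula for the locally minimax regret on $[0,1]^d$, remove the logarithm from the near-optimality-dimension bound, and determine the minimax regret of every compact metric space at every noise level, up to universal constants.

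**Table 1.** Finite-time guarantees for Lipschitz bandits. Here $b$ is the near-optimality or zooming dimension of the instance. Appendix A.1 gives details.

| Reference | Setting | Upper bound | Relation to a lower bound |
|---|---|---|---|
| Ozaki and Liu (2026) | cube, $\sigma=0$ | $\sqrt d\,LT^{(d-1)/d}$ | worst case, up to a constant |
| Ozaki and Liu (2026) | cube, $\sigma>0$ | $(L^d\sigma^2\log T)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}$ | worst case, up to a logarithmic factor |
| Bubeck et al. (2011a); Kleinberg et al. (2019) | metric space | $(\log T)^{\frac1{b+2}}T^{\frac{b+1}{b+2}}$ | worst case over a class, up to a logarithmic factor |
| Potfer and Perchet (2026) | subset of the cube | $\log T$ times an integral of the gap | each instance, large gaps only, up to a logarithmic factor |
| This work | metric space, $\sigma\ge0$, unknown $T$ | $\Phi_T(f)$ | around each instance, up to a constant |

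## 1 Introduction

In a Lipschitz bandit, a policy queries an unknown Lipschitz function $f$ for $T$ rounds and pays the gap $\Delta(x)=\max f-f(x)$ for each query $x$. The total payment is the cumulative regret $R_T$. The Piyavskii–Shubert (PS) algorithm (Piyavskii, 1972; Shubert, 1972) queries a maximizer of the upper envelope implied by past evaluations. Ozaki and Liu (2026) proved that, without noise, it attains the minimax order on $[0,1]^d$. Their proof surrounds the queries with disjoint neighborhoods whose sizes are proportional to the gaps. They also introduced a noisy extension, LiP-UCB, whose worst-case bound exceeds the minimax order by $(\log T)^{1/(d+2)}$, and asked whether this factor belongs to the analysis or to the algorithm.

The worst-case order alone does not explain why one should maximize an envelope, since a finite-armed policy on a uniform grid already attains it (Bubeck et al., 2011b). The purpose of an envelope is to adapt to the function at hand. The zooming algorithm (Kleinberg et al., 2019) and HOO (Bubeck et al., 2011a) express this adaptivity through a dimension, and Potfer and Perchet (2026) express it through an integral. All these bounds carry a power of $\log T$ that is absent from the lower bounds (Shekhar and Javidi, 2022; Potfer and Perchet, 2026). Sharper results exist for finitely many unrelated arms (Lattimore, 2018), for finite Lipschitz problems as $T\to\infty$ (Magureanu et al., 2014), and for the number of queries needed to certify an optimum (Bachoc et al., 2021; Zhao, 2026). We ask whether one envelope rule can attain the locally minimax regret, within a constant factor, at every function, noise level, and horizon.

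There are two obstacles. First, an envelope that is valid everywhere needs a union bound over all cells, and this produces the logarithm. The rule must therefore tolerate many invalid confidence bounds. Second, the right confidence level at each scale depends on the number of near-optimal cells. That number is unknown, and an estimate of it is correlated with the errors it is meant to control.

We address the first obstacle by letting each point use only one cell per scale. The value of the envelope at the optimum then depends on one sequence of cells. We address the second by ranking the cells of each scale in the order in which they finish a burn-in period, and by giving later cells less confidence. A cell receives its rank before it records any observation, so a martingale inequality applies conditionally on the rank. Moreover, the optimal cell can receive a large rank only if many cells are near-optimal or much regret has already been paid. This gives an inequality for $\mathbb E R_T$ in terms of itself, which we can solve.

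Our contributions are the following.

- Rank-UCB satisfies $\mathbb E R_T\le C\,\Phi_T(f)$ for all compact metric spaces, all $f$, all $\sigma\ge0$, and all $T$, with a universal $C$ (Theorem 3.2).
- No policy improves on this order simultaneously on $f$ and on the functions obtained by adding one peak to $f$ (Theorem 3.3). On the cube, Rank-UCB is minimax up to a constant over each such family, and the value is an explicit integral (Corollary 3.4).
- The near-optimality-dimension bound holds without a logarithm and without knowledge of the dimension (Corollary 3.5). The minimax regret of every compact metric space is a sum of an explicit geometric term and an explicit statistical term (Corollary 4.1).

Section 2 gives the setting, Section 3 treats individual instances, and Section 4 treats the worst case. Section 6 answers the question about LiP-UCB itself. The proofs are in the appendices.

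## 2 Problem Setting

Let $(\mathcal X,\rho)$ be a compact metric space of diameter $D>0$. Let $\mathrm{Pack}(A,r)$ be the largest size of a subset of $A$ whose pairwise distances exceed $r$. We write $\log_+=\max\{\log,0\}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on their subscripts.

**Assumption 2.1 (Lipschitz continuity).** The function $f:\mathcal X\to\mathbb R$ satisfies $|f(x)-f(y)|\le\rho(x,y)$.

The known Lipschitz constant is thus part of the metric. The setting of Ozaki and Liu is covered by $\mathcal X=[0,1]^d$ and $\rho(x,y)=L\|x-y\|$.

In round $t$, a possibly randomized policy selects $x_t$ and observes $Y_t=f(x_t)+\eta_t$. Let $\mathcal F_t$ be generated by the internal randomness and the first $t$ rounds, so that $x_t$ is $\mathcal F_{t-1}$-measurable.

**Assumption 2.2 (Conditionally sub-Gaussian noise).** For a known $\sigma\ge0$ and all $s\in\mathbb R$, we have $\mathbb E[e^{s\eta_t}\mid\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}$.

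Fix any maximizer $x^\star$. Put $f^\star=f(x^\star)$, $\Delta=f^\star-f$, $\Delta_t=\Delta(x_t)$, and $R_T=\sum_{t\le T}\Delta_t$.

For an accuracy $\varepsilon>0$, define
$$
u_\varepsilon(x)=\Delta(x)+\varepsilon,\qquad
\varphi_\varepsilon(v)=\frac{\sigma^2}{v}\log\frac{ev}{\varepsilon}\quad(v\ge\varepsilon),\qquad
c_\varepsilon(x)=u_\varepsilon(x)+\varphi_\varepsilon(u_\varepsilon(x)).
$$
The function $\varphi_\varepsilon$ is nonincreasing. The two terms of $c_\varepsilon(x)$ are the price of visiting $x$ once and the price of testing it against noise. Call a finite set $S\ni x^\star$ an *$\varepsilon$-gap packing* if
$$
\rho(z,z')\ge\frac{u_\varepsilon(z)+u_\varepsilon(z')}{80}\qquad(z,z'\in S,\ z\ne z').\tag{1}
$$
Our complexity measure is
$$
H_f(\varepsilon)=\sup_{S}\sum_{z\in S\setminus\{x^\star\}}c_\varepsilon(z),\qquad
\Phi_T(f)=\inf_{\varepsilon>0}\bigl\{\varepsilon T+H_f(\varepsilon)\bigr\},\tag{2}
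$$
where $S$ ranges over the $\varepsilon$-gap packings. All results hold for every choice of $x^\star$.

For a slope $\Lambda\ge1$, a point $y$, and $\varepsilon>0$, let
$$
f_{y,\varepsilon}(x)=\max\bigl\{f(x),\ f^\star+u_\varepsilon(y)-\Lambda\rho(x,y)\bigr\}.\tag{3}
$$
This function is $\Lambda$-Lipschitz and has its maximum at $y$. Let $\mathcal N_\Lambda(f)$ consist of $f$ and all the $f_{y,\varepsilon}$. The *locally minimax regret* is
$$
V_T^\Lambda(f)=\inf_{\mathcal A}\ \sup_{g\in\mathcal N_\Lambda(f)}\mathbb E R_T(\mathcal A,g),
$$
under independent $N(0,\sigma^2)$ noise. The policy $\mathcal A$ may depend on $f$ and $T$. We write $V_T(\mathcal X,\sigma)$ for the corresponding minimax value over all functions satisfying Assumption 2.1.

## 3 The Instance-Dependent Case

### 3.1 Rank-UCB

For $k\ge0$, put
$$
r_k=2^{-k}D,\qquad a_k=\sigma^2/r_k^2 .
$$
Choose a maximal set of centers with pairwise distances greater than $r_k$. Assign each point to its nearest center, breaking ties in a fixed order. This partitions $\mathcal X$ into finitely many *cells of scale $k$*. Each cell lies within distance $r_k$ of its center and so has diameter at most $2r_k$. Let $C_k(x)$ be the cell containing $x$. The partitions need not be nested, and cells of different scales keep separate statistics.

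A cell $C$ of scale $k$ *opens* in the round $\tau(C)$ of its $(\lfloor a_k\rfloor+1)$-th visit. Its *rank* $i(C)$ equals $i$ if it is the $i$-th cell of scale $k$ to open. Each opened cell has had more than $a_k$ visits, so
$$
i(C)\,a_k<\tau(C).\tag{4}
$$
Let $N_t(C)$ be the number of visits to $C$ in rounds $\tau(C),\dots,t-1$, and let $\hat\mu_t(C)$ be the mean of the corresponding observations. For $t>\tau(C)$, define the index
$$
B_t(C)=\hat\mu_t(C)+3r_k+\frac{\sigma^2\,\ell_t(C)}{r_kN_t(C)},\qquad
\ell_t(C)=1+\log\frac{t}{i(C)\,a_k}\ge1.\tag{5}
$$
The last term of $B_t$ is zero if $\sigma=0$. For $t\le\tau(C)$, put $B_t(C)=+\infty$.

**Algorithm 1 (Rank-UCB).** The inputs are $(\mathcal X,\rho)$ and $\sigma$. In each round $t=1,2,\dots$:

1. Select a maximizer $x_t$ of the envelope $U_t(x)=\inf_{k\ge0}B_t(C_k(x))$, with any measurable tie-breaking rule.
2. For every $k$, open and rank $C_k(x_t)$ if this is its $(\lfloor a_k\rfloor+1)$-th visit.
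3. Observe $Y_t$ and record it in every opened cell containing $x_t$.

A maximizer always exists (Appendix B.1).

**Remark 3.1.** Sharing an observation among cells of all scales follows HOO and LiP-UCB. A confidence level given by the ratio of time to a number of arms goes back to MOSS (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). For unrelated arms, Lattimore (2015) uses unequal levels fixed in advance, and Lattimore (2016, 2018) estimates an effective number of arms from the current counts. The new element in (5) is the rank, which is learned from the data but fixed before the cell records any noise.

### 3.2 Regret Analysis

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, Rank-UCB satisfies, for every $T\ge1$,
$$
\mathbb E R_T\le10^4\,\Phi_T(f).
$$

The proof is in Appendix B.2. We have not optimized the constants.

**Proof sketch.** Match each query to the scale $r_j$ comparable to its gap. If the envelope at the query is at least $f^\star-r_j$, then the index of its cell is too high, which can last for only about $a_j\ell_T$ visits. Ranks are distinct, so these logarithms sum to the term $\log(er_j/\varepsilon)$ in (2).

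Otherwise, some cell containing $x^\star$ has an index that is too low. At scale $k$, the expected duration of this event is at most $a_k$ times the expected rank. The cells that precede the optimal one are either near-optimal, and hence counted in $H_f$, or have already been paid for in $R_T$. The second contribution is at most $\frac38\mathbb E R_T$ and can be absorbed.

**Theorem 3.3.** Let $\sigma\ge0$ and $T\ge1$, and let $f$ satisfy Assumption 2.1.

(a) On every compact metric space, $V_T^{161}(f)\ge\Phi_T(f)/288$.

(b) Suppose that every ball can be covered by $K$ balls of half the radius, and that $f$ is $\lambda$-Lipschitz for some $\lambda<1$. Then $V_T^1(f)\gtrsim_{K,\lambda}\Phi_T(f)$.

Both bounds remain true when the peaks in (3) are restricted to one suitable value $\varepsilon\le\Phi_T(f)/T$.

The proof is in Appendix B.3. Together, the two theorems give $\mathbb E R_T\lesssim V_T^{161}(f)$. Up to a universal constant, learning all of $f$ costs no more than knowing $f$ and guarding against one steeper peak.

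**Proof sketch.** Peaks placed at the points of a gap packing change $f$ on disjoint sets. A policy with regret at most $\varepsilon T/32$ under each peak must, under $f$, visit each set with constant probability. It must also make of order $\sigma^2u_\varepsilon^{-2}\log(eu_\varepsilon/\varepsilon)$ expected visits to all but one of the sets. This is the change of measure of Lai and Robbins (1985), in the finite-time form of Garivier et al. (2019). Summing the costs of the visits gives $H_f(\varepsilon)$.

On the cube, $\Phi_T$ is an integral, and adding a peak does not increase its order.

**Corollary 3.4.** Let $\mathcal X=[0,1]^d$ and $\rho(x,y)=L\|x-y\|$, and define
$$
I_f(\varepsilon)=L^d\int_{\mathcal X}\left(\frac1{(\Delta(x)+\varepsilon)^{d-1}}+\frac{\sigma^2\log\bigl(e+e\Delta(x)/\varepsilon\bigr)}{(\Delta(x)+\varepsilon)^{d+1}}\right)dx .
$$
Then
$$
\Phi_T(f)\asymp_d\min\Bigl\{LT,\ \inf_{0<\varepsilon\le L}\bigl(\varepsilon T+I_f(\varepsilon)\bigr)\Bigr\}.
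$$
If the Euclidean Lipschitz constant of $f$ is at most $\lambda L$ with $\lambda<1$, then, under Gaussian noise,
$$
\sup_{g\in\mathcal N_1(f)}\mathbb E R_T(\text{Rank-UCB},g)\ \asymp_{d,\lambda}\ V_T^1(f)\ \asymp_{d,\lambda}\ \Phi_T(f).
$$

The proof is in Appendix B.4. For example, if $\Delta(x)$ is comparable to $\|x-x^\star\|^2$ and $\sigma>0$ is fixed, the locally minimax regret has exact order $T^{(d+2)/(d+4)}$.

The logarithm inside $I_f$ cannot be dropped. Take $\Delta(x)=\min\{h,L\|x-x^\star\|/2\}$ with $h\le\min\{\sigma,L/8\}$, and put $T_0=\sigma^2L^d/h^{d+2}$. For $T_0\le T\le(L/h)^dT_0$, the formula gives the order $hT_0\log(eT/T_0)$.

**Corollary 3.5.** Let $\sigma>0$. Suppose that, for some $A>0$ and $b\ge0$,
$$
\mathrm{Pack}(\{\Delta\le r\},r/160)\le1+Ar^{-b}\qquad(r>0).
$$
Then Rank-UCB, which uses neither $A$ nor $b$, satisfies
$$
\mathbb E R_T\lesssim(A\sigma^2)^{\frac1{b+2}}T^{\frac{b+1}{b+2}}+D\,\mathrm{Pack}(\mathcal X,\sigma/40).
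$$

The last term does not depend on $T$. The proof is in Appendix B.5.

## 4 The Worst Case

Maximizing $\Phi_T(f)$ over $f$ gives the minimax regret. Define
$$
G_T=\sup_{S\subseteq\mathcal X,\ 2\le|S|\le T+1}\ \sum_{z\in S}\rho(z,S\setminus\{z\}),\qquad
\Psi_T=\sup_{r>0}\min\Bigl\{rT,\ \sigma\sqrt{(\mathrm{Pack}(\mathcal X,r)-1)T}\Bigr\}.
$$
The geometric term $G_T$ is the largest sum of nearest-neighbor distances. The statistical term $\Psi_T$ is the usual discretization bound.

**Corollary 4.1.** For every compact metric space, $\sigma\ge0$, and $T\ge1$,
$$
V_T(\mathcal X,\sigma)\asymp G_T+\Psi_T,
$$
and Rank-UCB attains this order. If $\mathcal X$ is connected, then $\sup_TV_T(\mathcal X,0)\asymp\mathcal H^1(\mathcal X)$, its one-dimensional Hausdorff measure. On the cube with $\rho=L\|\cdot\|$, Rank-UCB satisfies
$$
\mathbb E R_T\lesssim\sqrt d\,LT^{\frac{d-1}d}+\bigl((\sqrt d\,L)^d\sigma^2\bigr)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.
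$$

The proof is in Appendix C. The bound $2L$ of Ozaki and Liu for the interval is thus an instance of a general fact: the noiseless minimax regret of a connected space is bounded exactly when the space has finite length.

## 5 Conclusion

One envelope rule, run without knowledge of the horizon, has expected regret of order at most $\Phi_T(f)$ on every instance, and a single hidden peak forces this order on every policy. The same functional covers bounded noiseless regret, logarithmic regret with finitely many arms, and the polynomial rates of continuum-armed bandits.

The results have limits. The guarantees are in expectation, and the metric and $\sigma$ must be known. The lower bound with a universal constant uses steeper peaks, whereas for peaks of slope one the constant depends on the doubling constant and the slack. The upper bound over an entire neighborhood $\mathcal N_1(f)$ is proved only on the cube. We have not studied the cost of maximizing the envelope.

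## 6 Discussion

Ozaki and Liu (2026, Corollary 4.5) bound the expected regret of LiP-UCB with failure probability $\delta=T^{-2}$. They ask whether a sharper analysis removes the logarithm from that bound. It does not.

**Proposition 6.1.** Fix $d\ge1$, $L>0$, and $\sigma>0$. Run LiP-UCB (Ozaki and Liu, 2026, Algorithm 1 and Assumption 4.2) with $\delta=T^{-2}$ under $N(0,\sigma^2)$ noise. For all sufficiently large $T$, there is an affine $L$-Lipschitz function $f:[0,1]^d\to[0,1]$ such that
$$
\mathbb E R_T\gtrsim_d(L^d\sigma^2\log T)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.
$$

The proof is in Appendix A.2. The loss comes from the confidence level of LiP-UCB. By Corollary 4.1, it is not inherent in maximizing an envelope.

## Appendix A Details of Existing Methods

### A.1 The Comparison in Table 1

Potfer and Perchet (2026) bound the regret, at unit noise level, by a constant times
$$
\log T\int_{\Delta>0}\max\{\Delta,\varepsilon_T\}^{-d-1},
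$$
where $\varepsilon_T$ is the resolution reached by their algorithm. Their lower bound applies to policies that attain the worst-case exponent. It contains no logarithm and integrates only over gaps above the order $T^{-1/(d+2)}$. Shekhar and Javidi (2022) also prove an instance-dependent lower bound for consistent policies, and they assume slack in the Lipschitz constant as in Theorem 3.3(b).

The zooming bound counts only points whose gap is comparable to the scale, and the integral above omits the maximizers. Either can be smaller than $\Phi_T(f)$ at a particular $f$ that is optimal, or very nearly so, on a large set. A constant function, on which every policy has zero regret, is the extreme case. Theorem 3.3 shows that no policy keeps such a gain when one peak may be added. The hypothesis of Corollary 3.5 is of the near-optimality type used for HOO.

For $n$ arms at mutual distance one and $\varepsilon\le1$, the whole space is a gap packing, so $H_f(\varepsilon)=\sum_{z\ne x^\star}c_\varepsilon(z)$. Theorem 3.2 then gives both the order $n+\sigma\sqrt{nT}$ and the logarithmic order of Lai and Robbins for a unique best arm. The closest predecessors in this special case are Lattimore (2016, 2018).

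### A.2 Proof of Proposition 6.1

We first recall the algorithm for large $T$. It uses the widths $2^{-m}$ from $1$ down to a value between one quarter and one half of $(L^d\sigma^2/T)^{1/(d+2)}$. At each width, the cube is covered by Euclidean balls of radius $s_m=2^{-m}/(8L)$, whose number is at most the Euclidean $s_m$-packing number. The total number $M$ of balls is at most $T$ for large $T$.

After round $t$, a ball with center $z$ and $N\ge1$ visits supplies the cone
$$
\hat\mu+\gamma+Ls_m+L\|x-z\|,\qquad
\gamma=\sigma\sqrt{2\beta_t/N},\qquad
\beta_t=\log(\pi^2t^2MT^2/3).
$$
The next query maximizes the minimum of $1$ and all cones supplied so far.

Put $w=(L^d\sigma^2\log T/T)^{1/(d+2)}$ and $n_0=T(w/L)^d$. Then $w\to0$, $n_0\to\infty$, and $\sigma^2\log T=w^2n_0$. Let $f(x)=w(1-x^{(1)})$, where $x^{(1)}$ is the first coordinate. For large $T$, we have $2\log T\le\beta_t\le6\log T$, and hence
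$$
2w\sqrt{n_0/N}\le\gamma\le4w\sqrt{n_0/N}.
$$

Visits are predictable, so the sub-Gaussian tail bound applies to the first $N$ noises in a ball. By a union bound over balls and $N\le T$, with probability at least $1/2$ all these noise averages have absolute value at most $\sigma\sqrt{2\log(4MT)/N}$. Since $M\le T$, we have $\log(4MT)/\log(MT^2)\le2/3+o(1)$. The averages are therefore at most $0.9\gamma$ in absolute value. On this event, every cone lies between
$$
0.1\gamma+Ls_m+L\|x-z\|\quad\text{and}\quad w+2\gamma+Ls_m+L\|x-z\|.\tag{6}
$$

Choose $m$ with $w/2<2^{-m}\le w$. This width has $\lesssim_d(L/w)^d$ balls, so one of them receives $\gtrsim_d n_0$ visits. At its last visit, the upper bound in (6) shows that the envelope at the query is at most $Aw$, where $A$ depends only on $d$. The query maximizes the envelope, and $Aw<1$ for large $T$. Hence at every $x$, some cone has value at most $Aw$.

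By the lower bound in (6), the ball supplying that cone lies within distance $Aw/L$ of $x$ and has at least $n_0/(25A^2)$ visits. The half-cube $\{x^{(1)}\ge1/2\}$ contains $\gtrsim_d(L/w)^d$ disjoint closed balls of radius $Aw/L$. It therefore receives $\gtrsim_dT$ queries, each with gap at least $w/2$. Thus $\mathbb E R_T\gtrsim_d wT$. ∎

## Appendix B Proofs for the Instance-Dependent Analysis

### B.1 Setup and Notation

We first check that $U_t$ attains its maximum. If $\sigma>0$, then $a_k\to\infty$, so only finitely many cells are open and $U_t$ takes finitely many values.

If $\sigma=0$, then at all sufficiently fine scales each open cell contains exactly one distinct past query $x_s$, and its index is $f(x_s)+3r_k$. The finite values of $U_t$ therefore lie in the union of a finite set, finitely many decreasing sequences, and their limits. Every nonempty subset of this union has a largest element.

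Fix $T$ and $\varepsilon>0$, and write $u=u_\varepsilon$ and $\varphi=\varphi_\varepsilon$. For each scale $k$, let

- $p_k$ be the number of cells that meet $\{\Delta\le16r_k\}$,
- $q_k$ be the number of cells that meet $\{8r_k<\Delta\le16r_k\}$,
- $m_k$ be the random number of cells opened in the first $T$ rounds.

A round $t\le T$ has *class $j$* if $8r_j<\Delta_t\le16r_j$. Since $\Delta\le r_0$, every round with a positive gap has exactly one class. A round of class $j$ is *optimistic* if $U_t(x_t)\ge f^\star-r_j$, and *pessimistic* otherwise.

For a cell $C$, let $W_t(C)$ be the sum of the noises in the $N_t(C)$ recorded observations. Both quantities are zero for $t\le\tau(C)$.

### B.2 Proof of Theorem 3.2

**Lemma B.1.** Let $\sigma,v>0$, let $C$ be a cell, and write $\tau=\tau(C)$. For either sign and every $\mathcal F_{\tau-1}$-measurable $y\ge0$, on $\{\tau<\infty\}$,
$$
\mathbb P\Bigl(\sup_t\{\pm W_t(C)-vN_t(C)\}\ge y\ \Big|\ \mathcal F_{\tau-1}\Bigr)\le e^{-2vy/\sigma^2}.
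$$
Moreover, $i(C)$ is $\mathcal F_{\tau-1}$-measurable.

*Proof.* The points $x_1,\dots,x_t$ determine whether $C$ opens in round $t$, its rank if it does, and whether it records $Y_t$. These points are $\mathcal F_{t-1}$-measurable. Hence $\tau-1$ is a stopping time, and the rank is known at that time. By Assumption 2.2,
$$
\exp\Bigl(\frac{2v}{\sigma^2}\bigl(\pm W_{t+1}(C)-vN_{t+1}(C)\bigr)\Bigr)
$$
is a nonnegative $(\mathcal F_t)$-supermartingale. It equals one at $t=\tau-1$. Ville's maximal inequality, applied from that time, gives the claim. ∎

**Lemma B.2.** For every scale $k$ and every $z\ge0$,
$$
\mathbb E\,\#\{t\le T:\ B_t(C_k(x^\star))<f^\star-z\}\le e^{-2-2z/r_k}\,a_k\,\mathbb E m_k .
$$

*Proof.* Write $C=C_k(x^\star)$ and omit it from the notation. We have $f\ge f^\star-2r_k$ on $C$. If $\sigma=0$, then $B_t\ge f^\star$ always, so assume $\sigma>0$.

By (5), the inequality $B_t<f^\star-z$ requires $t>\tau$ and
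$$
-W_t-(r_k+z)N_t>\sigma^2\ell_t/r_k .
$$
For fixed $t$, the number $\ell_t$ is $\mathcal F_{\tau-1}$-measurable. By Lemma B.1 and $\ell_t\ge1$, the conditional probability of this event is at most
$$
\exp\bigl(-2\ell_t(1+z/r_k)\bigr)\le e^{-2-2z/r_k}\,(i\,a_k/t)^2 .
$$
By (4), we have $\sum_{t>\tau}(ia_k/t)^2\le(ia_k)^2/\tau\le ia_k$. Finally, $i\le m_k$ on $\{\tau\le T\}$. ∎

**Lemma B.3.** If $r_j\ge\varepsilon$, the expected number of optimistic rounds of class $j$ is at most
$$
q_j+\frac{4q_j\varphi(r_j)}{r_j}+\frac{T\varepsilon^2}{r_j^2}.
$$

*Proof.* Write $r,a,q$ for $r_j,a_j,q_j$, and assume $q\ge1$. Every query of class $j$ lies in one of the $q$ cells counted by $q_j$. On such a cell $C$, we have $f<f^\star-6r$.

The cell receives at most $a+1$ visits up to and including its opening. At a later optimistic visit of class $j$, we have $B_t(C)\ge U_t(x_t)\ge f^\star-r$. This is impossible if $\sigma=0$, which proves that case. If $\sigma>0$, it gives $W_t+\sigma^2\ell_t/r>2rN_t$, and therefore
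$$
N_t(C)<a\,\ell_T(C)+M(C)/r,\qquad M(C)=\sup_s\{W_s(C)-rN_s(C)\}\ge0 .
$$
Distinct visits have distinct positive values of $N_t(C)$. The right-hand side thus bounds the number of these visits. Integrating Lemma B.1 gives $\mathbb E M(C)/r\le a/2$.

The opened cells have distinct ranks. The sum of $\ell_T(C)$ over those among the $q$ cells that open before round $T$ is therefore at most
$$
\sum_{i=1}^q\Bigl(1+\log_+\frac T{ia}\Bigr)\le q\Bigl(2+\log_+\frac T{qa}\Bigr),
$$
where we used $\sum_{i\le q}\log(q/i)\le q$. The expected number of rounds is consequently at most $q+aq\bigl(\tfrac72+\log_+\frac T{qa}\bigr)$. To finish, use
$$
\log_+\frac T{qa}\le2\log\frac r\varepsilon+\frac{T\varepsilon^2}{qar^2}
$$
and $a\log(er/\varepsilon)=\varphi(r)/r$. ∎

**Lemma B.4.** The expected regret of the pessimistic rounds whose class $j$ satisfies $r_j\ge\varepsilon$ is at most
$$
3\sum_{k:\,r_k\ge\varepsilon}(q_k+p_k-1)\varphi(r_k)+6\varepsilon T+\tfrac38\,\mathbb E R_T .
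$$

*Proof.* In a pessimistic round of class $j$, we have $U_t(x^\star)\le U_t(x_t)<f^\star-r_j$. Hence $B_t(C_k(x^\star))<f^\star-r_j$ for some $k$. Let $J=\{j:r_j\ge\varepsilon,\ q_j\ge1\}$. By Lemma B.2 and $16e^{-2}<3$, the regret in question is at most
$$
3\sum_{j\in J}\sum_{k\ge0}r_j\,e^{-2r_j/r_k}\,\mathbb E[a_km_k].\tag{7}
$$

Every opened cell has more than $a_k$ visits, so $a_km_k\le T$. If an opened cell is not counted by $p_k$, all its visits have gap greater than $16r_k$. Thus $a_km_k\le a_k+A_k$, where
$$
A_k=\begin{cases}
a_k(p_k-1)+\#\{t\le T:\Delta_t>16r_k\},& r_k\ge\varepsilon,\\
T,& r_k<\varepsilon.
\end{cases}
$$

Both $\sum_se^{-2s}s$ and $\sum_se^{-2s}s^2$, taken over $s\in\{2^n:n\in\mathbb Z\}$, are less than one. In (7), sum the terms containing $a_k=\sigma^2/r_k^2$ first over $k$, and the terms containing $A_k$ first over $j$. This bounds (7) by
$$
3\sum_{j\in J}\frac{\sigma^2}{r_j}+3\sum_{k\ge0}r_k\,\mathbb E A_k .
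$$
Since $\sum_{k:\,r_k<v}r_k\le2v$ for every $v\ge0$,
$$
\sum_kr_kA_k\le\sum_{k:\,r_k\ge\varepsilon}\frac{\sigma^2(p_k-1)}{r_k}+\frac{R_T}8+2\varepsilon T .
$$
The claim follows from $q_j\ge1$ on $J$ and $\sigma^2/r\le\varphi(r)$ for $r\ge\varepsilon$. ∎

**Lemma B.5.** There is an $\varepsilon$-gap packing $S$ such that, with $S'=S\setminus\{x^\star\}$,
$$
\sum_{k:\,r_k\ge\varepsilon}r_kq_k\le\frac13\sum_{s\in S'}u(s),\qquad
\sum_{k:\,r_k\ge\varepsilon}\max\{q_k,p_k-1\}\,\varphi(r_k)\le76\sum_{s\in S'}\varphi(u(s)).
$$

*Proof.* By compactness, gap packings have bounded size. Take one that is maximal under inclusion. For every $x$, there is then $s\in S$ with $\rho(x,s)<(u(x)+u(s))/80$. Since $u$ is $1$-Lipschitz,
$$
\rho(x,s)<\tfrac2{79}\min\{u(x),u(s)\}.\tag{8}
$$

Let $r_k\ge\varepsilon$, and let $z$ be the center of a cell counted by $p_k$. Then $u(z)\le18r_k$. By (8), there is $s(z)\in S$ with $\rho(z,s(z))<r_k/2$, and so $u(s(z))\le19r_k$. Centers are more than $r_k$ apart, so $z\mapsto s(z)$ is injective at scale $k$. If the cell is also counted by $q_k$, then $\Delta(s(z))>6r_k$, and in particular $s(z)\ne x^\star$. Therefore
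$$
q_k\le\#\{s\in S':6r_k<u(s)\le19r_k\},\qquad
p_k-1\le\#\{s\in S':u(s)\le19r_k\}.
$$

The first claim follows from $\sum_{r_k<u(s)/6}r_k\le u(s)/3$. For the second, put $v=\max\{\varepsilon,u(s)/19\}$, so that $u(s)/19\le v\le u(s)$. Since $\varphi$ is nonincreasing,
$$
\sum_{k:\,r_k\ge v}\varphi(r_k)\le\sum_{n\ge0}\varphi(2^nv)\le4\varphi(v)\le76\,\varphi(u(s)).
$$
Summing over $s\in S'$ completes the proof. ∎

*Proof of Theorem 3.2.* Rounds whose class satisfies $r_j<\varepsilon$ contribute at most $16\varepsilon T$. By Lemma B.3, the other optimistic rounds contribute in expectation at most
$$
16\sum_{r_j\ge\varepsilon}r_jq_j+64\sum_{r_j\ge\varepsilon}q_j\varphi(r_j)+32\varepsilon T .
$$
Add the bound of Lemma B.4 and subtract $\frac38\mathbb E R_T$, which is finite because $R_T\le DT$. We obtain
$$
\tfrac58\,\mathbb E R_T\le54\varepsilon T+16\sum_{r_k\ge\varepsilon}r_kq_k+70\sum_{r_k\ge\varepsilon}\max\{q_k,p_k-1\}\varphi(r_k).
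$$
By Lemma B.5, the right-hand side is at most $5320\,(\varepsilon T+H_f(\varepsilon))$. The algorithm does not depend on $\varepsilon$, so we may take the infimum over $\varepsilon$. ∎

### B.3 Proof of Theorem 3.3

Let $f$ be $\lambda$-Lipschitz, where $\lambda\le1\le\Lambda$ and $\lambda<\Lambda$. Put $Q=(\Lambda+\lambda)/(\Lambda-\lambda)$. The function $f_{y,\varepsilon}$ differs from $f$ exactly on
$$
E_y(\varepsilon)=\{x:\ \Lambda\rho(x,y)<\Delta(x)+u_\varepsilon(y)\}.
$$
This set increases with $\varepsilon$. Write $u=u_\varepsilon$. For $x\in E_y(\varepsilon)$, we have
$$
|u(x)-u(y)|\le\lambda\rho(x,y)\le\frac\lambda\Lambda\bigl(u(x)+u(y)\bigr).
$$
Consequently,
$$
\frac{u(y)}Q\le u(x)\le Qu(y),\qquad
\rho(x,y)<\frac{2u(y)}{\Lambda-\lambda},\qquad
0\le f_{y,\varepsilon}(x)-f(x)\le2u(y).\tag{9}
$$
The last inequality uses $\Delta(x)\le\Delta(y)+\Lambda\rho(x,y)$.

**Lemma B.6.** Let $S\ni x^\star$ be finite, and suppose that the sets $E_y(\varepsilon)$, $y\in S$, are disjoint. If a policy has expected regret at most $\varepsilon T/32$ on $f$ and on every $f_{y,\varepsilon}$ with $y\in S$, then
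$$
\sum_{y\in S\setminus\{x^\star\}}c_\varepsilon(y)\le7Q\,\varepsilon T .
$$

*Proof.* Let $\mathbb P_0$ and $\mathbb P_y$ be the laws of the history under $f$ and $f_{y,\varepsilon}$. Let $n_y$ be the number of queries in $E_y(\varepsilon)$, and let $F_y=\{n_y\le T/2\}$. Under $f_{y,\varepsilon}$, every query outside $E_y(\varepsilon)$ has gap at least $u(y)$. Markov's inequality gives
$$
\mathbb P_y(F_y)\le\frac{\varepsilon}{16\,u(y)}.\tag{10}
$$
If the two runs use the same internal randomness and noise, they agree until the first query in $E_y(\varepsilon)$. Thus $\mathbb P_0(n_y=0)=\mathbb P_y(n_y=0)\le1/16$, and
$$
u(y)\le2u(y)\,\mathbb E_0n_y.\tag{11}
$$

Suppose that $\sigma>0$. The complements of the events $F_y$ are disjoint, so $\mathbb P_0(F_y)\ge1/2$ for all but at most one $y\in S$. For these $y$, we use the chain rule for the KL divergence (Lattimore and Szepesvári, 2020, Lemma 15.1 and Exercise 15.8), followed by data processing. Together with (9) and (10), they give
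$$
\frac{2u(y)^2}{\sigma^2}\,\mathbb E_0n_y
\ \ge\ \mathrm{KL}(\mathbb P_0\|\mathbb P_y)
\ \ge\ \mathbb P_0(F_y)\log\frac1{\mathbb P_y(F_y)}-\log2
\ \ge\ \frac12\log\frac{4u(y)}\varepsilon .
$$
Hence $\varphi_\varepsilon(u(y))\le4u(y)\mathbb E_0n_y$ for all but at most one $y$. The function $\varphi_\varepsilon(u(\cdot))$ is largest at $x^\star$. Omitting $x^\star$ from its sum therefore gives no more than omitting the exceptional point, and
$$
\sum_{y\in S\setminus\{x^\star\}}\varphi_\varepsilon(u(y))\le4\sum_{y\in S}u(y)\,\mathbb E_0n_y.\tag{12}
$$
This inequality is trivial if $\sigma=0$.

By disjointness and (9), we have $\sum_yu(y)n_y\le Q\sum_tu(x_t)=Q(R_T+\varepsilon T)$ under $f$. Adding (11) over $y$ and (12) bounds the total cost by $6Q\cdot\frac{33}{32}\varepsilon T\le7Q\varepsilon T$. ∎

*Proof of Theorem 3.3.* Write $\Phi=\Phi_T(f)$, and assume $\Phi>0$.

(a) Take $\lambda=1$ and $\Lambda=161$, so that $Q=81/80$. By (9), $E_y(\varepsilon)$ lies in the open ball of radius $u_\varepsilon(y)/80$ around $y$. By (1), these sets are disjoint on every $\varepsilon$-gap packing.

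Put $\varepsilon=\Phi/(9T)$. Suppose that some policy has expected regret at most $\varepsilon T/32$ on $f$ and on all $f_{y,\varepsilon}$. Lemma B.6 then gives
$$
\Phi\le\varepsilon T+H_f(\varepsilon)\le(1+7Q)\varepsilon T<\Phi,
$$
a contradiction. Hence $V_T^{161}(f)\ge\varepsilon T/32=\Phi/288$.

(b) Take $\Lambda=1$. Let $S$ be an $\varepsilon$-gap packing, and put $\theta=(1-\lambda)^2/80$ and $\varepsilon'=\theta\varepsilon$.

First, $E_{x^\star}(\varepsilon')$ is disjoint from $E_y(\varepsilon')$ for every $y\in S\setminus\{x^\star\}$. Suppose that $x$ lies in both. From $\rho(x,x^\star)<\Delta(x)+\varepsilon'$ and $\Delta(x)\le\lambda\rho(x,x^\star)$, we get $\Delta(x)+\varepsilon'\le\varepsilon'/(1-\lambda)$. Therefore
$$
\rho(x^\star,y)<2(\Delta(x)+\varepsilon')+\Delta(y)\le\frac{2\varepsilon'}{1-\lambda}+\lambda\rho(x^\star,y).
$$
This gives $\rho(x^\star,y)<\varepsilon/40$, contrary to (1).

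Next, join distinct points $y,y'\in S\setminus\{x^\star\}$ if $E_y(\varepsilon)$ meets $E_{y'}(\varepsilon)$. By (9), every neighbor $y'$ of $y$ satisfies
$$
Q^{-2}u_\varepsilon(y)\le u_\varepsilon(y')\le Q^2u_\varepsilon(y),\qquad
\rho(y,y')\le\frac{2(1+Q^2)}{1-\lambda}\,u_\varepsilon(y).
$$
By (1), the neighbors of $y$ are at least $u_\varepsilon(y)/(40Q^2)$ apart. The doubling condition thus bounds all degrees by $m-1$, for some $m=m(K,\lambda)$.

Color the graph properly with $m$ colors. One color class $S_1$ carries at least a fraction $1/m$ of the total cost, and the sets $E_y(\varepsilon')$, $y\in S_1\cup\{x^\star\}$, are disjoint. Moreover, $c_{\varepsilon'}\ge\theta c_\varepsilon$, because $\theta u_\varepsilon\le u_{\varepsilon'}\le u_\varepsilon$ and $u_{\varepsilon'}/\varepsilon'\ge u_\varepsilon/\varepsilon$.

Suppose that a policy has expected regret at most $\varepsilon'T/32$ on $f$ and on all $f_{y,\varepsilon'}$. Lemma B.6 at accuracy $\varepsilon'$ gives
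$$
H_f(\varepsilon)\le\frac m\theta\,7Q\,\varepsilon'T=7Qm\,\varepsilon T .
$$
For $\varepsilon=\Phi/(9QmT)$, this contradicts $\Phi\le\varepsilon T+H_f(\varepsilon)$. Hence $V_T^1(f)\ge\theta\Phi/(288Qm)$. ∎

### B.4 Proof of Corollary 3.4

Let $0<\varepsilon\le L$ and $u=u_\varepsilon$, so that $u\le(1+\sqrt d)L$. Then
$$
I_f(\varepsilon)=\int_{\mathcal X}\psi(u(x))\,dx,\qquad
\psi(v)=(L/v)^d\bigl(v+\varphi_\varepsilon(v)\bigr).
$$
For $\alpha\in\{1/80,1/2\}$, the open $\rho$-ball in $\mathcal X$ with center $z$ and radius $\alpha u(z)$ has volume $\asymp_d(u(z)/L)^d$. On this ball, $\psi(u(x))\asymp_d\psi(u(z))$. The integral over the ball is therefore $\asymp_dc_\varepsilon(z)$.

For a gap packing, the balls with $\alpha=1/80$ are disjoint. For a maximal gap packing, the balls with $\alpha=1/2$ cover $\mathcal X$, by (8). Thus
$$
H_f(\varepsilon)\lesssim_dI_f(\varepsilon)\lesssim_dH_f(\varepsilon)+c_\varepsilon(x^\star).
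$$
The cube contains a point $y$ with $\rho(y,x^\star)=\varepsilon/2$. The pair $\{x^\star,y\}$ is a gap packing, and $c_\varepsilon(y)\asymp c_\varepsilon(x^\star)$. Hence $I_f(\varepsilon)\asymp_dH_f(\varepsilon)$.

For $\varepsilon>L$, the expression minimized in (2) is at least $LT$. At $\varepsilon=41\sqrt d\,L$, we have $H_f(\varepsilon)=0$. This proves the first claim.

Now let $g\in\mathcal N_1(f)$ have its added peak at $y$. Its gap at $x$ is at least $\min\{\Delta(x),\rho(x,y)\}$. Since $\psi$ is nonincreasing,
$$
I_g(\varepsilon)\le I_f(\varepsilon)+\int_{\mathcal X}\psi\bigl(\varepsilon+\rho(x,y)\bigr)\,dx .
$$
Balls in the cube with equal radii have volumes within a factor depending only on $d$. By the layer-cake formula, the last integral is $\lesssim_d\int\psi(\varepsilon+\rho(x,x^\star))\,dx$. This is at most $I_f(\varepsilon)$, because $\Delta\le\rho(\cdot,x^\star)$.

Hence $\Phi_T(g)\lesssim_d\Phi_T(f)$. Theorem 3.2, applied to each $g$, and Theorem 3.3(b) give the second claim. ∎

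### B.5 Proof of Corollary 3.5

Let $S$ be an $\varepsilon$-gap packing, and let $r=2^n\varepsilon$ with $n\ge0$. Consider the points $z\in S\setminus\{x^\star\}$ with $r/2<u_\varepsilon(z)\le r$. Together with $x^\star$, they lie in $\{\Delta\le r\}$ and are more than $r/160$ apart. Their number is thus at most $Ar^{-b}\le A\varepsilon^{-b}$. Each satisfies $\varphi_\varepsilon(u_\varepsilon(z))\le2\sigma^2(1+n)2^{-n}/\varepsilon$. Summing over $n$ bounds the statistical costs by $8A\sigma^2\varepsilon^{-b-1}$.

If $u_\varepsilon(z)\le\sigma$, then $u_\varepsilon(z)\le\varphi_\varepsilon(u_\varepsilon(z))$. The other points are more than $\sigma/40$ apart, and each satisfies $u_\varepsilon(z)\le80D$ by (1). Therefore
$$
H_f(\varepsilon)\le16A\sigma^2\varepsilon^{-b-1}+80D\,\mathrm{Pack}(\mathcal X,\sigma/40).
$$
Take $\varepsilon=(A\sigma^2/T)^{1/(b+2)}$ and apply Theorem 3.2. ∎

## Appendix C Proofs for the Worst-Case Analysis

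*Proof of Corollary 4.1.*

**Upper bound.** Put $r=(G_T+\Psi_T)/T$ and $\varepsilon=80r$. Let $S$ be an $\varepsilon$-gap packing with at least two points. By (1), every subset $S_0\subseteq S$ with $2\le|S_0|\le T+1$ satisfies $\sum_{S_0}u_\varepsilon\le80G_T$. Since $(T+1)\varepsilon>80G_T$, it follows that $|S|\le T$ and $\sum_Su_\varepsilon\le80G_T$.

We have $G_T>0$ and hence $rT>\Psi_T$. By the definition of $\Psi_T$, this implies $\sigma^2(\mathrm{Pack}(\mathcal X,r)-1)T\le\Psi_T^2$. As $|S|\le\mathrm{Pack}(\mathcal X,r)$, the statistical costs sum to at most $(|S|-1)\sigma^2/\varepsilon\le\Psi_T$. Thus $\Phi_T(f)\le160(G_T+\Psi_T)$ for every $f$, and Theorem 3.2 applies.

**Lower bound.** Every function in $\mathcal N_{161}(f)$ becomes $1$-Lipschitz after division by $161$. A policy can divide its observations by $161$ and add independent Gaussian noise to restore the variance $\sigma^2$. Hence $V_T^{161}(f)\le161\,V_T(\mathcal X,\sigma)$. By Theorem 3.3(a), $V_T(\mathcal X,\sigma)\gtrsim\Phi_T(f)$ for every $f$ and every choice of $x^\star$.

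For the statistical term, take $f$ constant, and let $x^\star$ belong to a largest set with pairwise distances greater than $r$. This set is an $\varepsilon$-gap packing for all $\varepsilon\le r$. Therefore
$$
\Phi_T(f)\ge\min\Bigl\{rT,\ \inf_{\varepsilon>0}\Bigl(\varepsilon T+\frac{(\mathrm{Pack}(\mathcal X,r)-1)\sigma^2}{\varepsilon}\Bigr)\Bigr\}.
$$
Taking the supremum over $r$ gives $V_T(\mathcal X,\sigma)\gtrsim\Psi_T$.

For the geometric term, take $S$ with $2\le|S|\le T+1$, and put $d_z=\rho(z,S\setminus\{z\})$. Let $x^\star\in S$ minimize $d_z$, and define
$$
f(x)=-\max_{z\in S\setminus\{x^\star\}}\bigl(d_z/2-\rho(x,z)\bigr)_+ .
$$
Then $x^\star$ is a maximizer, and $\Delta(z)=d_z/2$ for the other $z\in S$. For any $\varepsilon$, the points with $d_z\ge\varepsilon$ form a gap packing together with $x^\star$, since each pair satisfies $u_\varepsilon(z)+u_\varepsilon(z')\le3\rho(z,z')$. The remaining points of $S\setminus\{x^\star\}$ have $\sum d_z\le\varepsilon T$. Thus
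$$
\Phi_T(f)\ge\frac12\sum_{z\ne x^\star}d_z\ge\frac14\sum_{z\in S}d_z,
$$
and $V_T(\mathcal X,\sigma)\gtrsim G_T$.

**Connected spaces.** For a finite set $S$ with at least two points, the open balls of radii $d_z/2$ around its points are disjoint. By connectedness, the $1$-Lipschitz map $\rho(z,\cdot)$ sends the ball around $z$ onto $[0,d_z/2)$. That ball therefore has $\mathcal H^1$-measure at least $d_z/2$, and $G_T\le2\mathcal H^1(\mathcal X)$.

Conversely, for small $r$, take a maximal set with pairwise distances greater than $r$. It has $n\ge2$ points, and $nr\le\sup_TG_T$. It yields a cover by $n$ sets of diameter at most $2r$. Letting $r\to0$ gives $\mathcal H^1(\mathcal X)\le2\sup_TG_T$.

**The cube.** Ozaki and Liu (2026, Lemma B.2) show the following. If $0\le h_i\le L\sqrt d$ and $h_i+h_j\le L\|z_i-z_j\|$ for all distinct $i,j\le n$, then $\sum_ih_i\le L\sqrt d\,n^{(d-1)/d}$. Taking $h_z=d_z/2$ gives $G_T\le2\sqrt d\,L(T+1)^{(d-1)/d}$.

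A partition into subcubes of $\rho$-diameter at most $r$ gives $\mathrm{Pack}(\mathcal X,r)-1\le(2\sqrt d\,L/r)^d$. Balancing the two terms in $\Psi_T$ yields
$$
\Psi_T\le\bigl((2\sqrt d\,L)^d\sigma^2\bigr)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.\qquad∎
$$
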